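# A Sharp Quadratic Variation Threshold for Nonlinear Limits of Deep Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen, Cont, Rossier and Xu (2021) model the weights of a deep residual network as increments of a continuous path, and examine this path through the root sum of squares of the weights. When the path is an Itô process, their limit for a tanh network is an affine function of the input. We determine how far this conclusion extends without a probabilistic assumption. Consider tanh networks with unit residual multiplier whose weight and bias paths are $\gamma$-Hölder and have bounded sums of squared increments along the uniform partitions. Let $Q$ be the upper limit of these sums for the weight matrices. If $Q<\pi\gamma$, every deep network limit is affine. The threshold is exact for each $\gamma\in(0,1/2)$ and each width $d\ge2$: we construct a path with $Q=\pi\gamma$ whose networks converge, along all depths, to a cubic map. The proof rests on a bound $L^{Q/(2\pi)+o(1)}$ for the linearized network of depth $L$, whose exponent is optimal in the same range.

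## 1. Introduction

A residual network, or ResNet, computes its output by adding a correction to the hidden state at each layer (He et al., 2016). We study fully-connected networks of width $d$ and depth $L$:

$$h_0=x,\qquad h_{k+1}=h_k+\sigma_d(A_kh_k+b_k),\qquad F_L(x)=h_L. \tag{1}$$

Here $\sigma_d$ applies the activation $\sigma$ to each coordinate, and the weights depend on $L$. Our question is when the input-output map $F_L$ can remain nonlinear as $L\to\infty$.

### 1.1 Connection to previous work

Guided by experiments on trained networks, Cohen et al. (2021, Hypothesis 2) represent the weights as a trend plus the increments of a continuous path that does not depend on $L$. Their numerical procedure checks that this path has finite quadratic variation, a pathwise notion going back to Föllmer (1981).

Their limit theorem, developed further by Cont et al. (2022), assumes more: the path is an Itô process and the hidden states have bounded moments. The limit solves a stochastic differential equation whose only nonlinear term is proportional to $\sigma''(0)$. For tanh, the limiting map is therefore affine. Other results for random weights include Peluchetti and Favaro (2020), Marion et al. (2022) and Benning et al. (2026).

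The closest deterministic results come from rough path theory (Lyons, 1998). Davie (2008) and Allan et al. (2023) analyze discrete schemes, and Bayer et al. (2023) prove stability bounds for ResNets. For paths as irregular as ours, these results require control of iterated sums of the increments. It is well known that quadratic variation does not keep the antisymmetric part of these sums, the Lévy area, bounded. We find how fast the area can diverge and what this does to the network.

Our example combines linear controls with one nonlinearity, an idea familiar from approximation by flows (Duan and Cai, 2023; Cai and Tai, 2026). There, the controls are chosen anew for each accuracy. Here one path must serve at every depth.

### 1.2 Our contributions

We prove a lower bound and give a matching example, for smooth activations with $\sigma''(0)=0\ne\sigma'''(0)$.

The lower bound says that, among $\gamma$-Hölder weight and bias paths of finite quadratic variation, a non-affine limit requires the root sum of squares of the weight matrices to have upper limit at least $\sqrt{\pi\gamma}$. It needs neither adaptedness nor a bound on the hidden states, and it applies to finite data sets.

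The example attains this value for $d\ge2$ and $\gamma<1/2$. Concatenating copies of it gives deep limits that approximate any smooth diffeomorphism with constant positive Jacobian determinant.

### 1.3 Notations

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Constants $C$ may depend on $d$, $\sigma$, the paths and the trends, but never on $L$ or a layer index.

## 2. Methodology

### 2.1 Scaling hypothesis

We work in the diffusive scaling of Cohen et al. (2021, Section 4), which is $\alpha=0$, $\beta\ge1$ in their notation:

$$A_k=W^A_{(k+1)/L}-W^A_{k/L}+L^{-\beta}\bar A_{k/L},\qquad b_k=W^b_{(k+1)/L}-W^b_{k/L}+L^{-\beta}\bar b_{k/L}. \tag{2}$$

The paths $W^A,W^b$ on $[0,1]$ are deterministic, and the trends $\bar A,\bar b$ are bounded. All our examples have zero trend.

### 2.2 Regularity of the weight paths

For a path $W$, set

$$Q_n(W)=\sum_{k=0}^{n-1}|W_{(k+1)/n}-W_{k/n}|^2,\qquad Q(W)=\limsup_{n\to\infty}Q_n(W).$$

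**Hypothesis $\mathrm H_\gamma$.** The weights are given by (2), both paths are $\gamma$-Hölder for some $\gamma\in(0,1]$, and $Q(W^A)$ and $Q(W^b)$ are finite.

We abbreviate $Q=Q(W^A)$. The trend changes the root sum of squares $(\sum_k|A_k|^2)^{1/2}$ by $O(L^{-1/2})$, so the upper limit of this statistic is $\sqrt Q$.

## 3. Deep Network Limit

### 3.1 Setup and assumptions

**Assumption 3.1 (Activation function).** We have $\sigma\in C^3(\mathbb R)$, $\sigma(0)=\sigma''(0)=0$ and $\sigma'(0)=1$, and $\sigma'''$ is bounded.

This is the assumption of Cohen et al. in the case where their limit equation is linear. Let $F_L^{\rm lin}$ be the affine map obtained by replacing $\sigma$ with the identity in (1), and put

$$P_{ij}=(I+A_{j-1})\cdots(I+A_i),\qquad 0\le i\le j\le L.$$

### 3.2 Informal derivation of the threshold

This subsection is motivation only. A planar path with quadratic variation $Q$ at every scale encloses an area of at most $Q/(2\pi)$ per unit of logarithmic scale. A network of depth $L$ resolves $\log L$ such units. Area acts on the hidden state through matrix commutators, so the network can stretch or contract by a total factor $L^{Q/(2\pi)}$.

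Suppose it stretches one coordinate by $\lambda$, contracts another by $\lambda$, and later undoes both operations. Then $\lambda^2\le L^{Q/(2\pi)}$. In between, the cubic part of $\sigma$ can feed the large coordinate into the small one, with gain $\lambda^4$. This cubic part has total size $\sum_k|A_k|^3\lesssim L^{-\gamma}$. It can therefore survive only if $Q/\pi\ge\gamma$.

### 3.3 Statement of the results

**Theorem 3.2 (Growth of the linearized network).** Under $\mathrm H_\gamma$,

$$\max_{i\le j}\|P_{ij}^{\pm1}\|\le L^{Q/(2\pi)+o(1)}.$$

For every $d\ge2$, $\gamma\in(0,1/2)$ and $Q>0$, some weights satisfying $\mathrm H_\gamma$ with this value of $Q$ have $\|P_{0L}\|=L^{Q/(2\pi)+o(1)}$.

**Theorem 3.3 (Affine limits below the threshold).** Suppose that Assumption 3.1 and $\mathrm H_\gamma$ hold and that $Q<\pi\gamma$. For each $R>0$,

$$|F_L(x)-F_L^{\rm lin}(x)|\le L^{Q/\pi-\gamma+o(1)}$$

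uniformly over all $x$ with $|x|\le R$ and $|F_L(x)|\le R$. In particular, if a subsequence of $F_L$ converges pointwise on a subset of $\mathbb R^d$, its limit is the restriction of an affine map.

**Theorem 3.4 (A nonlinear limit at the threshold).** Let $d\ge2$ and $\gamma\in(0,1/2)$, and let $\sigma$ satisfy Assumption 3.1 with $\sigma'''(0)\ne0$. There is a $\gamma$-Hölder path $W^A$ such that, with zero biases and trends,

$$\lim_{L\to\infty}\sum_{k<L}|A_k|^2=\pi\gamma,\qquad \lim_{L\to\infty}F_L(x)=x+x_1^3e_2,$$

the second limit being uniform on compact sets.

**Corollary 3.5.** Let $d$ and $\sigma$ be as in Theorem 3.4, and let $\varepsilon>0$. Every smooth diffeomorphism of $\mathbb R^d$ with constant positive Jacobian determinant can be approximated, uniformly on any compact set, by limits $\lim_LF_L$ of networks satisfying $\mathrm H_\gamma$ with $Q<\varepsilon$. The exponent $\gamma$ depends on the approximating limit.

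Appendix A proves the upper estimates, and Appendix B constructs the examples.

### 3.4 Remarks on the results

The threshold does not depend on the width $d\ge2$, on the Hölder constant, or on the value of $Q(W^b)$. Theorem 3.3 restricts the possible limits but does not assert that a limit exists.

It is essential that one path generates all depths. The weights $A_k=\sqrt{Q/L}\,e_1e_1^\top$ also have sum of squares $Q$, but their product grows like $\exp\sqrt{QL}$.

Theorem 3.4 does not contradict Cohen et al. Its path is deterministic, with quadratic variation concentrated at two times, and its hidden states reach size $L^{\gamma/4+o(1)}$. It does show that bounded inputs, outputs and root sum of squares do not imply bounded hidden states. We do not prove sharpness at $\gamma=1/2$, or among paths whose quadratic variation is continuous in time.

### 3.5 Link with numerical experiments

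Step 5 of the procedure of Cohen et al. asks whether the root sum of squares stays bounded. Our results show that the value of the bound matters as well.

For example, the Gaussian initialization they discuss has entries of variance $1/(Ld^2)$, so $Q=1$. Suppose that the trained weights of a tanh network satisfy $\mathrm H_\gamma$ for all $\gamma<1/2$, as Brownian weights do. To fit non-affine data in the limit, training must raise $\sqrt Q$ from $1$ to at least $\sqrt{\pi/2}\approx1.25$. This statement is conditional on the scaling: their own tanh experiments use a shrinking residual multiplier and are not covered by it.

## 4. Conclusion

For tanh networks of width at least two satisfying $\mathrm H_\gamma$ with $\gamma<1/2$, the largest bound on $Q$ that forces affine limits is $Q<\pi\gamma$. At the threshold, a logarithmically divergent area can amplify a vanishing cubic term into a finite one. Any theorem giving affine limits from that point on needs further information about the weights or the hidden states.

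## Appendix A. Proofs of the Upper Estimates

Throughout this appendix, $W=W^A$ and $\mathrm H_\gamma$ holds. In particular, $\sup_nQ_n(W)<\infty$.

### A.1 From uniform partitions to a Sobolev energy

We begin with standard dyadic estimates.

**Lemma A.1.**

(a) $W$ has finite $5/2$-variation.

(b) For $n\ge2$, the squared oscillations of $W$ on the cells of the grid of mesh $1/n$ sum to at most $C\log^2n$.

(c) The piecewise linear interpolant $W^n$ on that grid satisfies $\|W-W^n\|_{L^2}\le Cn^{-1/2}$.

*Proof.* Up to its endpoints, an interval is a non-overlapping union of dyadic intervals, at most two of each length. The increments on the grid of mesh $2^{-j}$ have $5/2$-th powers summing to at most $C2^{-j\gamma/2}$. Minkowski's inequality over $j$ gives (a).

Use the same decomposition inside each cell of mesh $1/n$. The largest increments of mesh $1/(n2^j)$, one per cell, have $\ell^2$ norm at most $C\min\{1,\sqrt n\,2^{-j\gamma}\}$. Summing over $j$ gives (b).

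For (c), sum the bounds $\|W^{2m}-W^m\|_{L^2}\le(Q_{2m}/m)^{1/2}$ over $m=n2^j$. ∎

The next lemma shows that grids of nearby depths sample almost all translates of a cell.

**Lemma A.2.** Let $I_W(\delta)=\delta^{-1}\int_0^{1-\delta}|W_{t+\delta}-W_t|^2dt$. Then $\limsup_{\delta\to0}I_W(\delta)\le Q$.

*Proof.* Put

$$N=\lceil1/\delta\rceil,\quad H=\lceil\log^3N\rceil,\quad M=\lfloor N/H\rfloor,\quad R=\lfloor M/H\rfloor,\quad \ell=1/(NH).$$

We use the depths $N\le n<N+M$, for which $0\le\delta-1/n\le2\ell$. Divide $[0,1)$ into cells $J=[t,t+\ell)$. For each cell, Dirichlet's theorem provides coprime $p,q$ with $1\le q\le R$ and $|t-p/q|\le1/(qR)$. Call $J$ *bad* if $q<H^2$ or $t>1-3\delta$, and *good* otherwise.

The bad cells have total length $O(H^4(1/R+\ell)+\delta)=O(H^6/N)$. They contribute $O(H^6\delta^{2\gamma})=o(1)$ to $I_W(\delta)$.

Let $J$ be good. As $n$ runs through $q$ consecutive integers, the points $-nt$ modulo $1$ are obtained by moving each of $q$ equally spaced points by at most $1/q$. At least $q/H-3$ of them lie in $[0,1/H)$. For each such $n$, the integer $k=\lceil nt\rceil$ satisfies $k/n\in J$. The number of pairs $(k,n)$ with $k/n\in J$ is thus at least

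$$\lfloor M/q\rfloor(q/H-3)\ge(1-4/H)\,M/H.$$

Let $m_J$ be the least value of $|W_{(k+1)/n}-W_{k/n}|$ among these pairs. Different cells use different pairs, so

$$\sum_{J\text{ good}}m_J^2\le\frac{H}{(1-4/H)M}\sum_{n=N}^{N+M-1}Q_n\le H\,(Q+o(1)).$$

For $u\in J$ we have $|W_{u+\delta}-W_u|\le m_J+e_J$, where $e_J$ is the sum of the oscillations of $W$ on $J$ and on the cells meeting $[t+\delta-2\ell,t+\delta+\ell]$. By Lemma A.1(b), $\sum_Je_J^2\le C\log^2N=o(H)$. Since $\ell/\delta\le1/H$, the good cells contribute at most $H^{-1}\sum_J(m_J+e_J)^2\le Q+o(1)$. ∎

Let $X$ be the piecewise linear path with $X_{k/L}=\sum_{j<k}A_j$. It differs from $W^L$ by a uniformly Lipschitz path, and it is $\gamma$-Hölder uniformly in $L$. Define

$$E(i,j)=\iint_{[i/L,\,j/L]^2}\frac{|X_u-X_v|^2}{|u-v|^2}\,du\,dv.$$

This energy is superadditive: $E(i,k)+E(k,j)\le E(i,j)$. We claim that

$$E(0,L)\le(2Q+o(1))\log L. \tag{3}$$

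The Lipschitz part changes $\sqrt{E(0,L)}$ by $O(1)$, and the energy of $W^L$ is $2\int_0^1I_{W^L}(\delta)\,d\delta/\delta$. For $\delta\le1/L$, Cauchy–Schwarz gives $I_{W^L}(\delta)\le\delta LQ_L$. For $\delta\ge1/L$, Lemma A.1(c) and the boundedness of $I_W$ give $I_{W^L}(\delta)\le I_W(\delta)+C(L\delta)^{-1/2}$. Lemma A.2 now yields (3).

### A.2 The area estimate

Write

$$X_{ij}=\sum_{i\le k<j}A_k,\qquad \mathbb X_{ij}=\sum_{i\le k<l<j}A_lA_k,\qquad \mathbb A_{ij}=\frac12\sum_{i\le k<l<j}(A_lA_k-A_kA_l).$$

Then

$$\mathbb X_{ij}=\mathbb A_{ij}+\frac12X_{ij}^2-\frac12\sum_{i\le k<j}A_k^2. \tag{4}$$

Let $\rho_{ij}$ be the oscillation of $X$ on $[i/L,j/L]$. The next lemma localizes the Fourier formula for area used in Hurwitz's proof of the isoperimetric inequality.

**Lemma A.3.** With $E=E(i,j)$ and $\rho=\rho_{ij}$, every unit vector $v$ satisfies

$$|v^\top\mathbb A_{ij}v|\le\frac{(\sqrt E+\rho)^2}{4\pi}+C\rho^{15/8}.$$

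Moreover, $|\mathbb A_{ij}|\le C(E+\rho^{15/8})$.

*Proof.* Let $[s,t]=[i/L,j/L]$, and let $z$ be the image of $X$ under a real-linear contraction into $\mathbb C^d$. Define its area by

$$\mathfrak a(z)=\tfrac12\operatorname{Im}\int_s^t\overline{(z-z_s)}\cdot dz.$$

Subtract from $z$ the affine function with the same endpoint values, and extend the difference $f$ by zero to $\mathbb R$. Integration by parts gives $|\mathfrak a(z)-\mathfrak a(f)|\le C\rho^2$. With $\hat f(\zeta)=\int f(u)e^{-\mathrm i\zeta u}du$, Plancherel's theorem gives

$$|\mathfrak a(f)|\le\frac1{4\pi}\int|\zeta||\hat f(\zeta)|^2d\zeta=\frac1{4\pi}\iint_{\mathbb R^2}\frac{|f(u)-f(u')|^2}{|u-u'|^2}\,du\,du'.$$

By the triangle inequality, the integral over $[s,t]^2$ is at most $(\sqrt E+\rho)^2$. The rest equals

$$2\int_s^t|f(u)|^2\Big(\frac1{u-s}+\frac1{t-u}\Big)du.$$

This is at most $C\rho^{15/8}$, because $|f(u)|\le C\min\{\rho,(u-s)^\gamma,(t-u)^\gamma\}$.

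Now take $z=\Pi Xv+\mathrm i\,\Pi X^\top v$, where $\Pi=I-vv^\top$. In an orthonormal basis starting with $v$, this map extracts the off-diagonal entries of the first column and first row, so it is a contraction. The components along $v$ cancel in

$$v^\top(A_lA_k-A_kA_l)v=(A_kv)\cdot(A_l^\top v)-(A_k^\top v)\cdot(A_lv).$$

Hence $v^\top\mathbb A_{ij}v=\mathfrak a(z)$, which proves the first bound. Each entry of $\mathbb A_{ij}$ is a sum of $d$ areas of pairs of entries of $X$, which proves the second. ∎

### A.3 Proof of the upper bound in Theorem 3.2

By (3), it suffices to prove the following.

**Proposition A.4.** Uniformly in $i\le j$,
$$\log\|P_{ij}^{\pm1}\|\le \frac{E(i,j)}{4\pi}+o(\log L).$$

*Proof.* We use the Sobolev energy as a control, following Friz and Victoir (2006), together with the induction of Davie (2008). Let $V(i,j)$ be the $5/2$-th power of the $5/2$-variation of the sequence $(X_{k/L})_{i\le k\le j}$. Lemma A.1(a) gives $V(0,L)\le C$. The function

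$$\omega(i,j)=E(i,j)+V(i,j)+\sum_{i\le k<j}|A_k|^2$$

is superadditive, and $\omega(0,L)\le C\log L$. When $\omega=\omega(i,j)\le1$, Lemma A.3 and (4) give

$$|X_{ij}|\le\rho_{ij}\le\omega^{2/5},\qquad|\mathbb X_{ij}|\le C\omega^{3/4}.$$

Put $w=(\log L)^{-1/2}$ and $\chi=2/5+3/4=23/20$.

**Step 1: expansion on short intervals.** Let $T_{ij}=I+X_{ij}+\mathbb X_{ij}$. We claim that, for large $L$,

$$\|P_{ij}-T_{ij}\|\le C_1\,\omega(i,j)^\chi\quad\text{whenever }\omega(i,j)\le w.$$

The difference vanishes if $j-i\le1$ or $\omega=0$. Otherwise, let $k$ be the largest index with $\omega(i,k)\le\omega/2$. Then $k<j$ and $\omega(k+1,j)\le\omega/2$.

The product $T_{k+1,j}(I+A_k)T_{ik}$ agrees with $T_{ij}$ through degree two in the weights. Its remaining terms have norm at most $C_0\omega^\chi$. Induction on $j-i$ therefore gives

$$\|P_{ij}-T_{ij}\|\le\big(C_0+(2^{1-\chi}+o(1))\,C_1\big)\,\omega^\chi.$$

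Since $2^{1-\chi}<1$, the induction closes if we first fix $C_1$ large and then take $L$ large.

For a unit vector $v$ and a small matrix $B$, we have $\log|(I+B)v|=v^\top Bv+O(\|B\|^2)$. By (4) and Lemma A.3, each interval with $\omega(i,j)\le w$ thus satisfies

$$\log\|P_{ij}^{\pm1}\|\le\frac{E(i,j)}{4\pi}+C\Big(\rho_{ij}+\sum_{i\le k<j}|A_k|^2+\omega(i,j)^\chi\Big). \tag{5}$$

**Step 2: summation.** Divide an arbitrary interval, from left to right, into maximal intervals with $\omega\le w$, separated by single layers. By superadditivity there are $n=O(w^{-1}\log L)$ pieces. The single layers contribute $O(nL^{-\gamma})$.

Sum (5) over the other pieces. Their energies total at most $E(i,j)$. By Hölder's inequality and $V(0,L)\le C$, their oscillations total at most $Cn^{3/5}=O((\log L)^{9/10})$. The remaining terms total at most $C+Cw^{\chi-1}\log L$. All these errors are $o(\log L)$. ∎

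### A.4 Proof of Theorem 3.3

First suppose that the biases vanish. Put $g_k=\exp(E(0,k)/(4\pi))$, a nondecreasing sequence with $g_0=1$. Proposition A.4 provides $K=L^{o(1)}\ge1$ such that

$$\|P_{ij}^{\pm1}\|\le Kg_j/g_i.$$

Since $\sum_k|A_k|^3\le CL^{-\gamma}$, estimate (3) gives

$$\theta:=g_L^2\sum_k|A_k|^3\le L^{Q/\pi-\gamma+o(1)}.$$

By Assumption 3.1, $h_{k+1}=(I+A_k)h_k+r_k$ with $|r_k|\le C|A_k|^3|h_k|^3$. Suppose that $|h_0|\le R$ and $|h_L|\le R$.

**Forward bound.** We have $h_k=P_{0k}h_0+\sum_{j<k}P_{j+1,k}r_j$. If $|h_j|\le2KRg_j$ for all $j<k$, then

$$|h_k|\le KRg_k(1+CK^3R^2\theta).$$

Since $K^3\theta\to0$, induction gives $|h_k|\le2KRg_k$ for every $k$ when $L$ is large.

**Backward bound.** We also have $h_k=P_{kL}^{-1}h_L-\sum_{j\ge k}P_{k,j+1}^{-1}r_j$, and $\|P_{k,j+1}^{-1}\|\le2Kg_j/g_k$. Let $m=\max_k|h_k|g_k/g_L$. Applying the forward bound to two of the three factors $|h_j|$ in the estimate for $r_j$ gives

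$$m\le KR+CK^3R^2\theta\,m.$$

Hence $|h_k|\le2KRg_L/g_k$.

**Combining the bounds.** We obtain

$$|h_L-P_{0L}h_0|\le C\sum_jK\frac{g_L}{g_j}\,|A_j|^3\,(KRg_j)^2\,\frac{KRg_L}{g_j}=CK^4R^3\theta,$$

as required.

To include biases, fix $\eta>0$ and apply this result to the state $(h_k,1/\eta)$ and the matrices $\begin{pmatrix}A_k&\eta b_k\\0&0\end{pmatrix}$. Their quadratic variation is at most $Q+\eta^2Q(W^b)$. As $\eta$ is arbitrarily small, the stated exponent follows.

Finally, a pointwise subsequential limit preserves every affine relation among finitely many inputs, because each $F_L^{\rm lin}$ does. It therefore extends to an affine map. ∎

## Appendix B. Construction of the Examples

### B.1 Sampling a chirp

Fix $\mu\in(0,1/2)$ and put $\nu=2\mu/(1-2\mu)$. A *chirp of exponent $\mu$* ending at time $t_*$ is a path

$$y(t)=a(\varphi)f(\varphi),\qquad\varphi=(t_*-t)^{-\nu}\ge\varphi_*,\qquad y(t_*)=0,$$

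extended by constants on both sides. Here $f$ is smooth and $2\pi$-periodic, and $\varphi_*$ is a large constant. Increasing $\varphi_*$ makes the chirp as short as we wish. We use two amplitudes, the first with a parameter $\kappa>0$:

$$a_1(\varphi)=\Big(\frac{\kappa^2}{\varphi}+\frac{3}{2\varphi\log\varphi}\Big)^{1/2},\qquad a_2(\varphi)=\frac1{\sqrt\varphi\,\log\varphi}.$$

With $u=t_*-t$, we have $|y|\le Cu^{\nu/2}$ and $|y'|\le Cu^{-\nu/2-1}$. Use the first bound for increments longer than $u^{\nu+1}/2$ and the second for shorter ones. This shows that $y$ is $\mu$-Hölder.

Put $\Phi=L^{2\mu}$. For grid points $t_k<t_*$ within the chirp, let $s_k=L(t_*-t_k)/\Phi$. These numbers have spacing $1/\Phi$, and the phases are $\varphi_k=\Phi s_k^{-\nu}$. Write $\xi_k=\varphi_{k+1}-\varphi_k$, with $\xi_k=\infty$ on the final cell. Uniformly for $s_k$ in compact subsets of $(0,\infty)$,

$$\xi_k=\xi(s_k)+o(1),\quad\text{where }\xi(s)=\nu s^{-\nu-1},\qquad\text{and}\qquad \frac{a(\varphi_k)}{a(\Phi)}=s_k^{\nu/2}+o(1). \tag{6}$$

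All estimates in B.1 and B.2 are uniform over translations of the grid, and the limits do not depend on the translation.

**Lemma B.1.** If $G$ is continuous and positively homogeneous of degree $p\in\{2,3\}$, then

$$\frac{\sum_kG(\Delta y_k)}{\Phi\,a(\Phi)^p}\longrightarrow\int_0^\infty s^{p\nu/2}\,\frac1{2\pi}\int_0^{2\pi}G\big(f(\psi+\xi(s))-f(\psi)\big)\,d\psi\,ds.$$

*Proof.* The initial partial cell has an increment $O(1/L)$, which is negligible. On the other cells,

$$|\Delta y_k|\le Ca(\varphi_k)\min(1,\xi_k)\le\frac{Ca(\Phi)}{1+s_k}. \tag{7}$$

Here we used $a(\varphi_k)\le Ca(\Phi)s_k^{\nu/2}(1+\log_+s_k)$, and $\xi_k\le Cs_k^{-\nu-1}$ for $s_k\ge1$. By (7), it suffices to treat $s_k$ in a compact subinterval of $(0,\infty)$.

We use van der Corput's second derivative test (Graham and Kolesnik, 1991, Theorem 2.2): if $|g''|\asymp\tau$ on an interval of length $n$, the sum of $e^{\mathrm ig(k)}$ over its integers is $O(n\sqrt\tau+1/\sqrt\tau)$. For each integer $m\neq0$, it applies to $g(k)=m\varphi_k$ with $\tau=1/\Phi$ and $n=O(\Phi)$, and gives $O(\sqrt\Phi)$ on every subinterval. By Weyl's criterion, the pairs $(s_k,\varphi_k\bmod2\pi)$ equidistribute. The result follows from (6). ∎

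### B.2 A spiral that stretches at the optimal rate

Let $0<\kappa^2<1/4$, and choose $\varphi_*$ so that $a_1(\varphi)^2\le1/(4\varphi)$ for $\varphi\ge\varphi_*-1$. The *inward spiral* is the matrix chirp

$$Z=\begin{pmatrix}0&u\\v&0\end{pmatrix},\qquad u+\mathrm iv=a_1(\varphi)e^{-\mathrm i\varphi}.$$

Write $\Delta_k=Z_{k+1}-Z_k$. Lemma B.1 and the substitution $\xi=\xi(s)$ give

$$\sum_k|\Delta_k|^2\to\frac{\kappa^2\nu}{\nu+1}\int_0^\infty\frac{2(1-\cos\xi)}{\xi^2}\,d\xi=2\pi\kappa^2\mu. \tag{8}$$

The same lemma gives

$$\sum_k\Delta u_k\Delta v_k\to0,\qquad\sum_k|\Delta_k|^3=O(L^{-\mu}). \tag{9}$$

Set
$$\lambda=L^{\kappa^2\mu}(\log L)^{3/4},\qquad \Lambda=\operatorname{diag}(\lambda,\lambda^{-1}).$$

**Lemma B.2.** The partial products $P_k$ of the matrices $I+\Delta_k$ satisfy $\|P_k^{\pm1}\|\le C\lambda$. The full product is $P_{\rm end}=\Lambda(M+o(1))$ for a fixed matrix $M$ with $\det M>0$.

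*Proof.* The initial partial cell multiplies the products on the right by $I+O(1/L)$, so we may omit it.

**Step 1: the area.** Put $r_k=a_1(\varphi_k)$ and

$$\alpha_k=\tfrac12(v_k\Delta u_k-u_k\Delta v_k)=\tfrac12r_kr_{k+1}\sin\xi_k,$$

which is zero on the final cell. There are $O(\Phi)$ terms with $s_k<1$, each of size $O(1/\Phi)$. By (6), their sum converges as a Riemann sum. For $s_k\ge1$,

$$\alpha_k-\frac12\int_{\varphi_k}^{\varphi_{k+1}}a_1^2=\frac12r_kr_{k+1}(\sin\xi_k-\xi_k)+O(\xi_k^2/\varphi_k^2).$$

The first term on the right is $O(\Phi^{-1}s_k^{-2\nu-3})$, so its sum also converges. The error terms total $O(1/\Phi)$. Finally, $\frac12\int_{\varphi_*}^\Phi a_1^2$ equals $\log\lambda$ plus a constant. Therefore

$$\sum_k\alpha_k=\log\lambda+c_0+o(1),\qquad\sum_k|\alpha_k|\le\log\lambda+C. \tag{10}$$

We also need a bound on partial sums. Since $a_1$ is decreasing,

$$2\sum_{j<k}|\alpha_j|\le\sum_{j<k}r_j^2\min(1,\xi_j)\le\int_{\varphi_*}^{\varphi_k}a_1(\varphi-1)^2d\varphi\le\tfrac14\log\varphi_k. \tag{11}$$

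**Step 2: the product.** Expansion to second order gives

$$e^{-Z_{k+1}}(I+\Delta_k)e^{Z_k}=e^{B_k}+O(r_k^2|\Delta_k|),$$

where

$$B_k=\tfrac12(\Delta_kZ_k-Z_k\Delta_k)-\tfrac12\Delta_k^2=\operatorname{diag}(\alpha_k,-\alpha_k)-\tfrac12\Delta u_k\Delta v_k\,I.$$

The remainder contains the factor $|\Delta_k|$ because it vanishes when $\Delta_k=0$.

Let $D_k=\exp\sum_{j<k}B_j$ and $Y_k=D_k^{-1}e^{-Z_k}P_k$. By (7) and (11),

$$Y_{k+1}=(I+R_k)Y_k,\qquad\|R_k\|\le C\varphi_k^{-5/4}\min(1,\xi_k).$$

Thus $\sum_{\varphi_k\ge\psi}\|R_k\|\le C\psi^{-1/4}$ uniformly in $L$. On the part $\varphi\le\psi$, with $\psi$ fixed, the path is smooth. There $P_k$ converges as an Euler scheme, and the exponent of $D_k$ converges as a Riemann sum.

Letting $L\to\infty$ and then $\psi\to\infty$ shows that $Y_k^{\pm1}$ are bounded and that $Y_{\rm end}$ converges to a matrix of positive determinant. Since $Z_{\rm end}=0$, both claims follow from (8)–(10). ∎

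We assemble paths by translating pieces so that they join continuously, and by separating them with intervals on which the path is constant. For large $L$, each layer then meets at most one piece.

A linear piece of $W^A$ with total increment $B$ acts in the limit as $e^B$, both in the linearized network and in (1). It contributes nothing to $Q$. Finitely many such pieces realize any matrix of positive determinant, and linear pieces of $W^b$ realize translations. When $d>2$, we place the spirals in the upper left $2\times2$ block.

### B.3 Proof of sharpness in Theorem 3.2

Take $\mu=\gamma$ and $\kappa^2=Q/(2\pi\gamma n)$, with $n$ so large that $\kappa^2<1/4$. Concatenate $n$ inward spirals, each preceded by linear pieces realizing $M^{-1}$. By (8), the quadratic variation is $Q$.

By Lemma B.2, $P_{0L}$ is a product of $n$ factors $\Lambda(I+o(1))$. Hence $\lambda^{-n}P_{0L}\to e_1e_1^\top$, and $\lambda^n=L^{Q/(2\pi)+o(1)}$. ∎

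### B.4 Proof of Theorem 3.4

It suffices to treat $d=2$. Choose $\mu\in(\gamma,1/2)$ and $\kappa^2=\gamma/(4\mu)<1/4$, so that

$$\lambda^4=L^\gamma\log^3L.$$

We concatenate three pieces. All errors below are uniform for bounded inputs.

**Step 1: stretching.** The first piece is the inward spiral of exponent $\mu$. The variables $y_k=P_k^{-1}h_k$ satisfy

$$|y_{k+1}-y_k|\le C\lambda^4|\Delta_k|^3|y_k|^3. \tag{12}$$

By (9) and $\mu>\gamma$, we have $\lambda^4\sum_k|\Delta_k|^3\to0$. Induction shows that $y_k$ stays bounded and changes by $o(1)$ in total. This piece therefore sends $x$ to $\Lambda(Mx+o(1))$.

**Step 2: the cubic term.** In the second piece, only the $(2,1)$ entry of the path varies. It is the scalar chirp of exponent $\gamma$ given by

$$\pm\,a_2(\varphi)(\sin\varphi+\sin2\varphi),\qquad\varphi_*\in2\pi\mathbb N.$$

It begins and ends at zero, so its increments $c_k$ sum exactly to zero. Lemma B.1 gives $\sum_kc_k^2=O(\log^{-2}L)$ and $\sum_k|c_k|^3=O(\lambda^{-4})$.

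For $f(\psi)=\sin\psi+\sin2\psi$,

$$f(\psi+\xi/2)-f(\psi-\xi/2)=2\sin(\xi/2)\cos\psi+2\sin\xi\cos2\psi.$$

The mean of the cube of this expression over $\psi$ is $3(1-\cos\xi)\sin\xi$. By Lemma B.1, $\pm\lambda^4\sum_kc_k^3$ converges to a positive multiple of

$$\int_0^\infty\frac{(1-\cos\xi)\sin\xi}{\xi^{2+\gamma}}\,d\xi=\frac{2+\gamma}2\int_0^\infty\frac{(1-\cos\xi)^2}{\xi^{3+\gamma}}\,d\xi>0.$$

Suppose the state enters this piece as $\Lambda y$, with $y=(y_1,y_2)$ bounded. The first coordinate stays fixed, and $\lambda\max_k|c_k|=O(\lambda L^{-\gamma})\to0$. The coordinate $y_2$ therefore changes by

$$\lambda\sum_k\sigma(c_k\lambda y_1)=\frac{\sigma'''(0)}6\,y_1^3\,\lambda^4\sum_kc_k^3+o(1)=c\,y_1^3+o(1).$$

Here $c\ne0$, and its sign is ours to choose. Writing $S_c(y)=y+cy_1^3e_2$, this piece sends $\Lambda y$ to $\Lambda(S_c(y)+o(1))$.

**Step 3: undoing the stretch.** The third piece is the inward spiral run backwards in time. Its increments are $-\Delta'_k$ in reverse order, where $\Delta'_k$ are the increments of the inward spiral on a translated grid. We have the exact identity

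$$I-\Delta'_k=(1-\Delta u'_k\Delta v'_k)(I+\Delta'_k)^{-1}.$$

By (8) and (9), the partial products of these scalar factors are bounded above and away from zero, and their full product tends to $1$.

Multiply each partial matrix product of this piece on the right by $\Lambda$. Up to the scalar factor, the result is

$$P'_k(P'_{\rm end})^{-1}\Lambda=P'_k(M^{-1}+o(1)).$$

These matrices and their inverses are $O(\lambda)$, so (12) applies with them in place of $P_k$. The third piece thus sends $\Lambda y$ to $M^{-1}y+o(1)$.

**Combining the pieces.** The network converges to $M^{-1}\circ S_c\circ M$. Choose $c>0$ and put $N=\operatorname{diag}(1,1/c)M$, so that this limit is $N^{-1}\circ S_1\circ N$. Add linear pieces realizing $N^{-1}$ at the beginning and $N$ at the end. The limit becomes $S_1$.

Every piece is $\gamma$-Hölder. By (8), each spiral contributes $2\pi\kappa^2\mu=\pi\gamma/2$ to the limit of $Q_L$, and the other pieces contribute zero. Hence $Q_L\to\pi\gamma$. ∎

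### B.5 Proof of Corollary 3.5

Choosing $c<0$ above realizes $S_1^{-1}$. Let $\Gamma$ be the group generated by $S_1$ and the affine maps of positive determinant. By concatenation, an element of $\Gamma$ involving $n$ factors $S_1^{\pm1}$ is a deep limit with $Q=n\pi\gamma$, for any $\gamma<1/2$. This is less than $\varepsilon$ for small $\gamma$. It remains to approximate the target by elements of $\Gamma$, which is a standard Lie algebra argument.

The group $\Gamma$ contains the flows of the fields $(w\cdot x+c)^3v$ with $w\cdot v=0$. Let $\mathfrak g$ be the Lie algebra they generate. It is invariant under linear changes of coordinates. In the $(x_1,x_2)$-plane, it contains the Hamiltonian fields of all polynomials of degree at most four. The Poisson bracket $\{x_1^n,x_1^2x_2\}=nx_1^{n+1}$ then shows that it contains $x_1^n\partial_2$ for every $n$.

The linear conjugates of these fields span all divergence-free polynomial fields (Andersén, 1990; the real case follows by complexification). By the product formulas for sums and brackets of vector fields (Abraham et al., 1988, Section 4.1), the flow of any field in $\mathfrak g$ is a uniform limit of elements of $\Gamma$ on each compact set where it exists.

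Finally, compose the target $F$ with an affine map so that $F(0)=0$ and $DF(0)=I$. The maps $F(tx)/t$ form a smooth volume-preserving isotopy from the identity to $F$. Its generating field is divergence-free. Approximating a potential by polynomials, we can approximate this field in $C^1$ on compact sets by divergence-free polynomial fields that are piecewise constant in time. Continuous dependence of flows on their vector fields completes the proof. ∎
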